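# The Optimal Cost of Maximum Inner Product Search without Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wu and Mozafari (2019) showed that Maximum Inner Product Search (MIPS) over $n$ vectors in dimension $N$ can be solved without preprocessing, to accuracy $\epsilon$ and confidence $1-\delta$, by reading $O(n\sqrt{N\log(1/\delta)}/\epsilon)$ entries. We determine the optimal number of entries for each query vector separately, including the leading constant. For the top $K$ vectors it is $(1+o(1))\,nM$, where $M$ comes from a one-variable equation in the query. This holds when $K=o(n)$ and $1\ll\log(K/\delta)\ll M$, and the lower bound applies to every adaptive algorithm. In their bandit model with finite reward lists, the cost becomes $(1+o(1))\,nNu/(N+u)$ with $u=\log(K/\delta)/(2\epsilon^2)$, whatever the ratio of $N$ to $u$. Outside the asymptotic regime, we characterize the cost up to constant factors in cost and accuracy.

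## 1 Introduction

In *Maximum Inner Product Search* (MIPS), we are given data vectors $v_1,\dots,v_n\in\mathbb R^N$ and a query $q\in\mathbb R^N$, and we want the $K$ vectors with the largest scores $q^Tv_i/N$. Exhaustive search reads all $nN$ entries. An index helps only if enough queries arrive to pay for building it.

Liu, Wu and Mozafari (2019) avoided the index by viewing each vector as a bandit arm with a finite list of $N$ rewards in $[0,1]$. They called this model *Multi-Armed Bandit with Bounded Pulls* (MAB-BP). Their main theorem and its corollary state that their algorithm, BoundedME, returns an $\epsilon$-optimal answer with probability $1-\delta$, at cost $O(n\sqrt{N\log(1/\delta)}/\epsilon)$ for constant $K$. We ask for the least cost at which this guarantee can be given. In this introduction, $K\le n/2$ and
$$u=\frac{\log(K/\delta)}{2\epsilon^2}.$$

**Motivation I: The Value of a Finite List.** Standard bandit algorithms and exhaustive search together give $O(n\min\{N,u\})$. For $K=1$ and $\delta\ge1/n$, Hassidim, Kupfer and Singer (2020) reach $(1+o(1))nu$. These bounds do not show how much sampling without replacement can save when $N$ and $u$ are comparable. That is a question about the leading constant, and it needs a lower bound against all algorithms.

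**Motivation II: The Value of Knowing the Query.** The algorithm sees $q$ before it reads any data, so it knows which coordinates can move a score the most. A worst-case bound over queries can be polynomially too large for a particular query. We want the optimal cost as a function of $q$.

**Table 1.** Guarantees without preprocessing, for scores with a range of length 1.

| Method | Entries read | Notes |
|---|---|---|
| BoundedME (Liu et al. 2019) | $O(n\sqrt{Nu})$, at most $nN$ | Constant $K$ |
| Halving (Kalyanakrishnan and Stone 2010) | $O(nu)$ | Optimal order for i.i.d. rewards |
| Hassidim et al. (2020) | $(1+o(1))nu$ | $K=1$, $\delta\ge1/n$; lower bound for elimination algorithms |
| BanditMIPS (Tiwari et al. 2024) | $\tilde O(\sum_i\min\{N,\Delta_i^{-2}\})$ | Exact answer; depends on the gaps $\Delta_i$ |
| BracketElim (this paper) | $(1+o(1))n(M+1)$, with $M\le\frac{Nu}{N+u}$ | Optimal constant for each query, among all algorithms (Corollary 1) |

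**Our Approach.** We sample coordinates independently, with probabilities proportional to their weights and capped at one. A suitable centering of the resulting estimator gives a Hoeffding-type bound with the full finite-population correction. One elimination round then decides almost every vector, and the rest are resolved at negligible cost. For the lower bound, we construct a good vector that imitates a bad one on whichever coordinates the algorithm reads.

Our contributions are as follows.

- We give an algorithm that is correct for every $K$ and reads at most $(1+o(1))n(M+1)$ entries on every run (Theorem 1).
- We prove a matching lower bound for each query (Theorem 2, Corollary 1). For MAB-BP with $N=u$, the optimum is half of $n\min\{N,u\}$ (Corollary 2). For skewed queries, the saving can be polynomial in $1/\epsilon$.
- We characterize the cost up to constants for all parameters (Corollary 3), and extend the analysis to data with bounded Euclidean norm (Corollary 4).

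## 2 Related Work

### 2.1 Existing Approaches to MIPS

After BoundedME, gap-dependent guarantees for MIPS were obtained by Tiwari et al. (2024), who also proposed sampling coordinates non-uniformly according to the query. Their bound can be smaller than ours on data with large gaps. Our bounds concern the worst data for a given query. Clarkson, Hazan and Woodruff (2012) estimate inner products of unit vectors by sampling according to squared coordinates and clipping. We use that idea in Corollary 4.

The sampling design we use is classical in survey sampling, as is the estimator of Horvitz and Thompson (1952). Aronow and Lopatto (2026) proved that this design, with the estimator centered at the midpoints, is minimax for the mean squared error of unbiased estimation. We need exponentially small error probabilities and must allow arbitrary adaptive algorithms. Tail bounds for finite populations are due to Serfling (1974) and Bardenet and Maillard (2015) for uniform sampling, and to Bertail and Clémençon (2016) for unequal probabilities. Shekhar and Ramdas (2026) prove lower bounds on confidence intervals for a single, uniformly sampled list.

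### 2.2 Existing Approaches to MAB

For i.i.d. rewards, the order $n\epsilon^{-2}\log(K/\delta)$ is sufficient (Even-Dar, Mannor and Mansour 2002; Kalyanakrishnan and Stone 2010) and necessary (Mannor and Tsitsiklis 2004; Kalyanakrishnan et al. 2012). One may replace $K$ by $\min\{K,n-K\}$ (Chen, Li and Qiao 2017). The closest result on the leading constant is that of Hassidim et al. (2020).

We borrow three algorithmic ideas: a dominant first round from Hassidim et al., the geometric accuracy schedule from Median Elimination, and early acceptance of good arms from Bubeck, Wang and Viswanathan (2013). Our lower bound is a change-of-measure argument in the style of Mannor and Tsitsiklis and of Kalyanakrishnan et al.

Known tools would suffice for an upper bound of order $n(M+1)$. The new results here are the leading constant and the lower bound for each query.

## 3 MIPS as a Weighted Bandit with Bounded Pulls

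The input is an unknown matrix $X\in[0,1]^{n\times N}$ and known weights $w_1,\dots,w_N>0$. Row $i$ has score $p_i=\sum_jw_jX_{ij}$. A set of $K$ rows is **$\epsilon$-optimal** if each of its scores is at least $p_{(K)}-\epsilon$, where $p_{(K)}$ is the $K$-th largest score. This is the criterion of Liu et al.

Throughout, $1\le K<n$, $\epsilon>0$, $0<\delta\le1/10$, logarithms are natural, and
$$\kappa=\min\{K,n-K\},\qquad L=\log(\kappa/\delta),\qquad W=\sum_jw_j .$$
Let $Q$ be the least budget such that some randomized adaptive algorithm never reads more than $Q$ entries and, on every $X$, returns an $\epsilon$-optimal set with probability at least $1-\delta$. The letters $c$ and $C$ denote positive absolute constants.

The model covers both problems of interest.

- **MIPS.** If $v_i^{(j)}\in[\alpha_j,\beta_j]$, take $w_j=|q^{(j)}|(\beta_j-\alpha_j)/N$ and drop zero weights. After an affine change of each coordinate, $q^Tv_i/N$ equals $p_i$ plus a constant.
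- **MAB-BP.** Take $w_j=1/N$. A pull is simulated by reading a random unread entry. Conversely, answering each new read with a pull runs the algorithm on independently shuffled rows, which have the same scores. So the two models have the same $Q$.

For $\ell>0$, let $\tau$ be the unique positive solution of
$$\sum_jw_j(\tau-w_j)_+=V,\qquad V=\frac{2\epsilon^2}{\ell}, \tag{1}$$
and define
$$\pi_j=\min\{1,w_j/\tau\},\qquad M(\epsilon,\ell)=\sum_j\pi_j,\qquad M=M(\epsilon,L). \tag{2}$$
With $D=\sum_j\pi_j(1-\pi_j)$, equation (1) says that $V=\tau^2D=\sum_jw_j^2(1-\pi_j)/\pi_j$.

All proofs are in Appendix A.

**Lemma 1.**

(a) $M(\epsilon,\ell)$ is a continuous nondecreasing function of $\ell/\epsilon^2$. Multiplying this ratio by $b\ge1$ multiplies $M(\epsilon,\ell)$ by at most $b$.

(b) $1/M(\epsilon,\ell)\ge1/N+2\epsilon^2/(\ell W^2)$, with equality for equal weights.

(c) The weights outside the $\lceil M(\epsilon,\ell)\rceil$ largest sum to at most $V/\tau\le\epsilon\sqrt{2M(\epsilon,\ell)/\ell}$.

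## 4 BracketElim: An Algorithm for Weighted MAB-BP

### 4.1 A Concentration Inequality for Weighted Sampling

For independent sampling, Hoeffding's inequality loses the factors $1-\pi_j$, and Bernstein's inequality adds a range term. Shifting the center of each coordinate removes both losses on one side.

**Lemma 2.** Let $x\in[0,1]^N$ and $p=\sum_jw_jx_j$. Let $I_j\sim\mathrm{Bernoulli}(\pi_j)$ be independent, with arbitrary $\pi_j\in(0,1]$, and suppose $V=\sum_jw_j^2(1-\pi_j)/\pi_j>0$. Put $\theta_j=0$ if $\pi_j=1$, and otherwise
$$h_j=\frac{4\epsilon w_j}{V\pi_j},\qquad \theta_j=\frac1{h_j}\log\frac{(1-\pi_j)(e^{\pi_jh_j}-1)}{\pi_j(1-e^{-(1-\pi_j)h_j})}.$$
Then $\theta_j\in[0,1]$, and the unbiased estimator
$$\hat p(\theta)=\sum_jw_j\Big(\theta_j+\frac{I_j}{\pi_j}(x_j-\theta_j)\Big)$$
satisfies $\mathbb P[\hat p(\theta)\le p-\epsilon]\le e^{-2\epsilon^2/V}$. Likewise, $\mathbb P[\hat p(1-\theta)\ge p+\epsilon]\le e^{-2\epsilon^2/V}$.

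The procedure **Bracket**$(\epsilon,\ell)$ takes $\tau$ and $\pi$ from (1)–(2) and returns two numbers for a given row.

- If $\tau\ge2\epsilon/\ell$, it reads the $\lceil M(\epsilon,\ell)\rceil$ heaviest coordinates. It returns their weighted sum as $\underline p$, and sets $\overline p=\underline p+\epsilon$.
- If $\tau<2\epsilon/\ell$, it reads each coordinate $j$ independently with probability $\pi_j$. It returns $\overline p=\hat p(\theta)+\epsilon$ and $\underline p=\hat p(1-\theta)-\epsilon$.

Call the row **$\Delta$-loose** if $\overline p>p+\Delta$ or $\underline p<p-\Delta$.

**Lemma 3.** For Bracket$(\epsilon,\ell)$:

(a) Each of the events $\overline p<p$ and $\underline p>p$ has probability at most $e^{-\ell}$.

(b) For $0<\eta\le1$, the row is $(1+\eta)\epsilon$-loose with probability at most $2e^{-\eta^2\ell/8}$.

(c) The row is $4\epsilon$-loose with probability at most $2e^{-\ell}$.

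### 4.2 The BracketElim Algorithm

The algorithm keeps a set $A$ of undecided rows, of which $k$ are still to be accepted and $k'$ are still to be discarded. Initially $A$ contains all rows, $k=K$ and $k'=n-K$. Each round uses fresh randomness, and values already read are remembered.

> **Round**$(\epsilon,\ell,R)$
>
> 1. Independently for each row of $A$, draw the positions needed by Bracket$(\epsilon,\ell)$. If their total number exceeds $(1+3/\sqrt{|A|})\,|A|\,\lceil M(\epsilon,\ell)\rceil$, abort with an arbitrary answer. Otherwise read them and compute the brackets.
> 2. Accept the $(k-R+1)_+$ rows with the largest $\underline p_i$.
> 3. Among the other rows, discard the $(k'-R+1)_+$ with the smallest $\overline p_i$.
> 4. Remove these rows from $A$. Set $k\leftarrow\min\{k,R-1\}$ and $k'\leftarrow\min\{k',R-1\}$.

> **Algorithm 1: BracketElim**
>
> 1. Let $\xi=\max\{2n^{-1/5},\,5\sqrt{(\log L)/L}\}$. Set $\eta=\xi$ if $\xi<1/2$, and $\eta=1$ otherwise.
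> 2. Let $R_0$ be the power of two in $[\eta^3n,\,2\eta^3n)$.
> 3. If $\eta<1$, run Round$(\epsilon_0,\ell_0,R_0)$ with $\epsilon_0=\frac{1-\eta}{1+\eta}\epsilon$ and $\ell_0=L+\log(8/\eta^3)$.
> 4. For $r=1,\dots,\log_2R_0$, run Round$(\epsilon_r,\ell_r,R_r)$ with $\epsilon_r=\frac{\eta\epsilon}{16}(3/4)^{r-1}$, $\ell_r=L+\log(34\cdot2^r)$ and $R_r=R_0/2^r$.
> 5. Return the accepted rows.

Each round leaves a buffer of undecided rows, so it can tolerate a few loose brackets. As a result, it pays the estimation error once, where comparing two estimates would pay it twice.

**Lemma 4.** Suppose that at least $k$ rows of $A$ have score at least $z$ before Round$(\epsilon,\ell,R)$, and let $\Delta\ge0$. Except with probability
$$\big(1+2\kappa|A|/R\big)e^{-\ell}+\mathbb P[\text{at least $R$ rows are $\Delta$-loose}],$$
the round does not abort, every row it accepts has score at least $z-\Delta$, and at least $\min\{k,R-1\}$ rows left undecided have score at least $z-\Delta$.

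**Theorem 1.** For all weights and all $n,K,\epsilon,\delta$, BracketElim returns an $\epsilon$-optimal set with probability at least $1-\delta$. On every run it reads at most
$$\min\left\{nN,\ \Big(1+Cn^{-1/5}+C\sqrt{\tfrac{\log L}{L}}\Big)\,n(M+1)\right\}$$
entries.

**Remark 1.** On a real RAM, an independent subset sample can be drawn in expected time $O(1+\sum_j\pi_j)$ after $O(N)$ setup (Bringmann and Panagiotou 2017). The expected running time is therefore $O(n(M+1)+N\log(nN))$. The second term involves only the query, and it is unnecessary for MAB-BP.

**Remark 2.** Theorem 1 of Liu et al. is stated for general $K$, but it fails when $K$ is large. Take $n=2K$ and $\epsilon=1/4$. Let $K$ lists be half zeros and half ones, and let the others be constantly $1/8$. The first round of BoundedME pulls each arm at most $t=t(\delta)$ times. For even $N\ge4t$, each good list returns only zeros with probability at least $4^{-t}$. So some good list is discarded with probability at least $1-(1-4^{-t})^K$, which tends to 1. The $\log\kappa$ in our bound is necessary, as the next section shows.

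## 5 A Matching Lower Bound

Fix $\ell\ge2$ and put
$$\gamma=30\max\left\{\Big(\frac{\log\ell}{\ell}\Big)^{1/3},\ \sqrt{\frac{\ell}{M(\epsilon,\ell)}}\right\}.$$
For a law $\nu$ on rows, $\nu(x_S)$ denotes the probability of the values $x_S$ on the coordinate set $S$.

**Lemma 5.** If $\gamma\le1/3$, there are finitely supported laws $\nu_0,\nu_1$ on $[0,1]^N$ with the following properties.

(a) Every score possible under $\nu_1$ exceeds every score possible under $\nu_0$ by more than $\epsilon$.

(b) If any randomized adaptive procedure reads a set $S$ of coordinates of $x\sim\nu_0$, then
$$\mathbb P\Big[\,|S|\le(1-2\gamma)M(\epsilon,\ell)\ \text{ and }\ \nu_1(x_S)<\ell^3e^{-\ell}\nu_0(x_S)\Big]\le\frac4\ell .$$

We apply the lemma to many rows at once to obtain the lower bound.

**Theorem 2.** For all weights, all $n,K,\epsilon,\delta$ and every $\ell\in[2,L]$,
$$Q\ge(1-3\gamma)(n-\kappa)\,M(\epsilon,\ell).$$
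If cost is measured by the worst-case expected number of reads, the same bound holds with $1-\delta-3\gamma$ in place of $1-3\gamma$.

Taking $\ell=L$ and comparing with Theorem 1 gives the main conclusion.

**Corollary 1.** Along any sequence of weights and parameters with $\kappa/n\to0$, $L\to\infty$ and $M/L\to\infty$,
$$Q=(1+o(1))\,nM.$$

For example, take $w_j=j^{-2}$, $N\ge\epsilon^{-2}$ and $1\ll L\ll1/\epsilon$. Approximating the sums in (1)–(2) by integrals gives $V\sim\frac23\tau^{3/2}$ and $M\sim2\tau^{-1/2}$. The optimal cost per vector is thus asymptotic to $2(L/(3\epsilon^2))^{1/3}$. The earlier worst-case bounds in Table 1 are of order at least $\epsilon^{-2}$ per vector.

For equal weights, no relation between $N$ and $L$ is needed.

**Corollary 2.** For MAB-BP, let $u=L/(2\epsilon^2)$. If $\kappa/n\to0$, $\epsilon\to0$ and $N,L\to\infty$, then
$$Q=(1+o(1))\,n\,\frac{Nu}{N+u}.$$

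To cover all parameters, let $d(\epsilon)$ be the least number of weights whose removal leaves total weight at most $\epsilon$.

**Corollary 3.** For all weights and all $n,K,\epsilon,\delta$,
$$c\,n\min\{M+1,\,d(C\epsilon)\}\le Q\le C\,n\min\{M+1,\,d(\epsilon)\}.$$

Coordinate-wise bounds can also be replaced by the Euclidean normalization common in MIPS.

**Corollary 4.** Suppose the only promise is $\|v_i\|_2\le1$, and the scores are $q^Tv_i$. Let $M_2=\sum_j\min\{1,L(q^{(j)})^2/\epsilon^2\}$. For every query with $M_2\ge CL$, the optimal budget is $\Theta(nM_2)$.

## 6 Conclusion

For each query, the cost of MIPS without preprocessing is asymptotically $n$ times the quantity $M$ in (2). For MAB-BP, this replaces the geometric mean $\sqrt{Nu}$ in the BoundedME guarantee by $Nu/(N+u)$, with constant one, and no algorithm does better.

We have not determined the leading constant when $n$ or $L$ is bounded, when $M=O(L)$ outside Corollary 2, or when $\kappa$ is proportional to $n$. Corollary 3 applies in all these cases. The numerical constants in our error terms are large, and we make no claim about speed at practical sizes.

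## A. Detailed Proofs

### Proof of Lemma 1

(a) The left side $g(\tau)$ of (1) is continuous, unbounded, and strictly increasing where it is positive. This gives continuity and monotonicity. Also $g(\tau/b)\le g(\tau)/b$. So dividing $V$ by $b$ divides $\tau$ by at most $b$, and multiplies each $\pi_j$ by at most $b$.

(b) Write $m=M(\epsilon,\ell)$. We have $\tau m\le W$, and Cauchy–Schwarz gives $D\le m-m^2/N$. Hence $V=\tau^2D\le W^2(1/m-1/N)$. Both steps are equalities for equal weights.

(c) Since $0\le\pi_j\le1$, the $\lceil m\rceil$ largest weights sum to at least $\sum_jw_j\pi_j$. The rest sum to at most $\sum_jw_j(1-\pi_j)=V/\tau=\sqrt{VD}\le\sqrt{Vm}$. ∎

### Proof of Lemma 2

Fix a coordinate with $\pi<1$ and drop its index. The function
$$\Lambda(y)=\log\mathbb E\,e^{y(\pi-I)}=\pi y+\log(1-\pi+\pi e^{-y})$$
is strictly convex, with minimum $\Lambda(0)=0$. So some $\theta\in(0,1)$ satisfies $\Lambda(-h\theta)=\Lambda(h(1-\theta))$. Solving this equation gives the stated formula. Write $y_0=-h\theta$ and $y_1=y_0+h$, and let $\psi$ be the common value of $\Lambda$ at these points. We claim that
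$$\psi\le\pi(1-\pi)h^2/8. \tag{3}$$

For $s\in\{0,1\}$, let $r_s=\pi e^{-y_s}/(1-\pi+\pi e^{-y_s})$. Then $r_1<\pi<r_0$. With $\mathrm{kl}$ denoting Bernoulli relative entropy,
$$\psi=y_s(\pi-r_s)-\mathrm{kl}(r_s,\pi). \tag{4}$$
Choose $g\in(0,1)$ with $(1-g)r_0+gr_1=\pi$. Draw $Z\sim\mathrm{Bernoulli}(g)$ and then $J\sim\mathrm{Bernoulli}(r_Z)$. Put $a=\mathbb E[Z\mid J=1]$ and $b=\mathbb E[Z\mid J=0]$, so that $g=\pi a+(1-\pi)b$.

Averaging (4) over $s=Z$ gives
$$\psi=h\,\mathbb E[Z(\pi-J)]-\mathcal I=h\pi(1-\pi)(b-a)-\mathcal I,$$
where $\mathcal I$ is the mutual information of $Z$ and $J$. Computing $\mathcal I$ by conditioning on $J$ and applying Pinsker's inequality,
$$\mathcal I=\pi\,\mathrm{kl}(a,g)+(1-\pi)\,\mathrm{kl}(b,g)\ge2\pi(1-\pi)(b-a)^2 .$$
Maximizing over $b-a$ proves (3).

By convexity, $\Lambda(h(x-\theta))\le\psi$ for every $x\in[0,1]$. With $\lambda=4\epsilon/V$, independence therefore gives
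$$\log\mathbb E\,e^{\lambda(p-\hat p(\theta))}\le\sum_{j:\pi_j<1}\frac{\pi_j(1-\pi_j)h_j^2}{8}=\frac{\lambda^2V}{8}.$$
Markov's inequality yields the first bound. The second is the first applied to $1-x$. ∎

### Proof of Lemma 3

If $\tau\ge2\epsilon/\ell$, the unread weight is at most $V/\tau\le\epsilon$ by Lemma 1(c), so none of the events occurs.

Otherwise, (a) is Lemma 2. Let $E$ be the error of either estimator. It is a sum of independent centered terms, each bounded by $\tau$ in absolute value, with total variance at most $\tau^2D=V$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb E\,e^{\pm\mu E}\le e^{\mu^2V}$ for $0\le\mu\le\ell/(2\epsilon)$.

Taking $\mu=\eta\ell/(4\epsilon)$ gives $\mathbb P[\pm E>\eta\epsilon]\le e^{-\eta^2\ell/8}$ for each sign. Taking $\mu=\ell/(2\epsilon)$ gives $\mathbb P[\pm E>3\epsilon]\le e^{-\ell}$. These imply (b) and (c). ∎

### Proof of Lemma 4

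The drawn positions determine the brackets, so we regard the brackets as defined even if the round aborts.

*Aborting.* This is possible only if $\tau<2\epsilon/\ell$, in which case $m=M(\epsilon,\ell)\ge D=V/\tau^2>\ell/2$. The number of positions is a sum of independent Bernoulli variables with mean $|A|m$. Put $\zeta=3/\sqrt{|A|}\le3/\sqrt2$. By Chernoff's bound, the abort probability is at most $\exp(-9m/(2+\zeta))\le e^{-\ell}$.

*The good event.* Fix a set $T\subseteq A$ of $k$ rows with scores at least $z$. We require that:

1. if $k'\ge R$, then $\overline p_i\ge p_i$ for all $i\in T$;
2. if $k\ge R$, then $\underline p_i\le p_i$ for all $i\in A\setminus T$;
3. fewer than $R$ rows are $\Delta$-loose.

Each of the first two requirements involves at most $kk'/R\le\kappa|A|/R$ rows. Lemma 3(a) and a union bound give the stated failure probability. Assume now that all three hold.

*Accepted rows.* Rows are accepted only if $k\ge R$. At least $k-R+1$ rows of $T$ are not loose, and these have $\underline p_i\ge z-\Delta$. So every accepted row has $\underline p_i\ge z-\Delta$. If it lies in $T$, then $p_i\ge z$. If not, then $p_i\ge\underline p_i\ge z-\Delta$.

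*Undecided rows.* Let $k_1=\min\{k,R-1\}$. At least $k_1$ rows of $T$ are not accepted. If none of them is discarded, we are done. If one is discarded, then $k'\ge R$ and that row has $\overline p_i\ge z$. Hence all $k_1+R-1$ undecided rows have $\overline p_i\ge z$. At least $k_1$ of them are not loose, and these have $p_i\ge z-\Delta$. ∎

### Proof of Theorem 1

We have $R_0\ge2$, and $1\le k,k'<R_{r-1}$ before each round $r\ge1$. The last round has $R=1$, so a run that does not abort accepts exactly $K$ rows.

*Round 0.* Suppose $\eta<1$, and take $\Delta=(1+\eta)\epsilon_0=(1-\eta)\epsilon$. The choice of $\eta$ and the bound $L>2$ give
$$2e\eta^{-3}\le L^{3/2}\le e^{\eta^2L/16},\qquad R_0\eta^2\ge\eta^5n\ge32. \tag{5}$$
By Lemma 3(b) and independence across rows, the probability that at least $R_0$ rows are loose is at most
$$\Big(\frac{2en}{R_0}\,e^{-\eta^2\ell_0/8}\Big)^{R_0}\le e^{-R_0\eta^2\ell_0/16}\le e^{-\ell_0}.$$
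So the failure probability in Lemma 4 is at most $(2+2\kappa\eta^{-3})e^{-\ell_0}\le\delta/2$.

*Round $r\ge1$.* Condition on the past and take $\Delta=4\epsilon_r$. Here $|A|<4R_r$. By Lemma 3(c) and Markov's inequality, at least $R_r$ rows are loose with probability at most $8e^{-\ell_r}$. So the failure probability is at most $(9+8\kappa)e^{-\ell_r}\le\delta/2^{r+1}$.

*Correctness.* The failure probabilities sum to at most $\delta$. The values of $\Delta$ sum to at most $(1-\eta)\epsilon+\sum_{r\ge1}4\epsilon_r\le\epsilon$. Applying Lemma 4 inductively from $z=p_{(K)}$ shows that every accepted row has score at least $p_{(K)}-\epsilon$.

*Cost.* By (5), $\ell_0\le(1+\eta^2)L$ when $\eta<1$. By Lemma 1(a), round 0 reads at most
$$\Big(1+\frac3{\sqrt n}\Big)\Big(\frac{1+\eta}{1-\eta}\Big)^2(1+\eta^2)\,n(M+1)=(1+O(\eta))\,n(M+1)$$
entries. Since $\ell_r\le(3+r)L$, the later rounds together read at most
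$$\sum_{r\ge1}16R_r\cdot\frac{256}{\eta^2}\Big(\frac{16}9\Big)^{r-1}(3+r)(M+1)=O\Big(\frac{R_0}{\eta^2}\Big)(M+1)=O(\eta)\,n(M+1).$$
Finally, $\eta\le2\xi$, and no entry is read twice. ∎

### Proof of Lemma 5

In this proof, $M$ stands for $M(\epsilon,\ell)$. The hypothesis forces $\ell>10^5$.

*Encoding.* For $\sigma\in\{-1,1\}^N$, set $x_j=\frac12+\frac{\tau\pi_j}{2w_j}\sigma_j\in[0,1]$. This row has score $\frac W2+\frac\tau2F$, where $F=\sum_j\pi_j\sigma_j$. By (1), $\epsilon=\frac\tau2\sqrt{2\ell D}$. Define
$$D'=D+\gamma M,\qquad \Gamma=\sqrt{\frac{2\ell D'}{1+\gamma}},\qquad z=\sqrt{2M\log\ell},\qquad t_*=\frac{3\Gamma}{D'}.$$
Since $D\le M$, we have $\Gamma\ge\sqrt{2\ell D}$. Since $D'\ge\gamma M$, the definition of $\gamma$ gives
$$\frac z\Gamma\le\sqrt{\frac{2\log\ell}{\gamma\ell}}\le\frac\gamma{100},\qquad t_*^2\le\frac{18\ell}{\gamma M}\le\frac\gamma{50},\qquad \gamma\ell\ge30\log\ell. \tag{6}$$

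*The laws.* Let $P$ be uniform on the signs. For $t\in(0,t_*]$, put $\lambda=\operatorname{artanh}t$, so that $\lambda/t\le1+t^2\le1+\gamma/50$. Define
$$P_t(\sigma)=P(\sigma)\prod_j\frac{e^{\lambda(1-\pi_j)\sigma_j}}{\cosh(\lambda(1-\pi_j))}.$$
Let $\bar P$ be the average of $P_t$ over uniform $t\in(0,t_*]$, and set
$$\nu_0=P(\,\cdot\mid F\le0),\qquad \nu_1=\bar P(\,\cdot\mid F>\Gamma).$$
The second event is nonempty because $\Gamma=t_*D'/3<M$. Part (a) follows from $\Gamma\ge\sqrt{2\ell D}$. By symmetry, $\nu_0\le2P$.

*Typical observations.* Run the procedure under $P$, and stop it after at most $\lfloor M\rfloor$ reads. Each new sign is fair given the past. By Azuma's inequality, each of
$$\sum_{j\in S}\pi_j\sigma_j\ge-z,\qquad \sum_{j\in S}(1-\pi_j)\sigma_j\ge-z \tag{7}$$
fails with probability at most $e^{-z^2/(2M)}=1/\ell$. So under $\nu_0$, the probability that $|S|\le(1-2\gamma)M$ and (7) fails is at most $4/\ell$.

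It remains to prove $\nu_1(\sigma_S)\ge\ell^3e^{-\ell}\nu_0(\sigma_S)$ for every fixed $(S,\sigma_S)$ that satisfies (7) and $|S|\le(1-2\gamma)M$.

*Choosing the tilt.* Let $B=\sum_{j\notin S}\pi_j\le M$. Expanding a square,
$$0\le\sum_j(\mathbf 1_{j\in S}-\pi_j)^2=|S|-M+2B-D,$$
so $B\ge D'/2$. Call $t$ *suitable* if $\Gamma+3z\le tB\le\Gamma+4z$. By (6), all suitable values lie in $(0,t_*]$. They occupy a fraction
$$\frac z{Bt_*}\ge\frac{zD'}{3M\Gamma}\ge\frac13\sqrt{\frac{\gamma\log\ell}\ell}\ge\frac1\ell \tag{8}$$
of that interval.

*The likelihood ratio.* Fix a suitable $t$ and put $G=\sum_{j\notin S}\pi_j\sigma_j$. Let $\tilde{\mathbb E}$ denote expectation when the unread signs are independent with mean $t$. From the definition of $P_t$,
$$\frac{P_t(\sigma_S,\,F>\Gamma)}{P(\sigma_S)}=e^{\lambda\sum_{j\in S}(1-\pi_j)\sigma_j}\cdot\frac{(\cosh\lambda)^{N-|S|}}{\prod_{j=1}^N\cosh(\lambda(1-\pi_j))}\cdot\tilde{\mathbb E}\big[e^{-\lambda G}\mathbf 1_{F>\Gamma}\big]. \tag{9}$$

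The first factor is at least $e^{-\lambda z}$ by (7).

For the second factor, concavity gives $\tanh y\ge yt/\lambda$ on $[0,\lambda]$. Hence
$$\sum_{j=1}^N\log\frac{\cosh\lambda}{\cosh(\lambda(1-\pi_j))}\ge\frac{\lambda t}2\sum_j\big(1-(1-\pi_j)^2\big)=\frac{\lambda t}2(M+D).$$
Also $|S|\log\cosh\lambda\le|S|\lambda^2/2\le\frac{\lambda t}2(1-\gamma)M$. So the second factor is at least $e^{\lambda tD'/2}$.

For the third factor, $G$ has mean $tB$ and variance at most $M$. By Chebyshev's inequality, $|G-tB|\le z$ with probability at least $1/2$. On that event, $G\le\Gamma+5z$, and $F\ge\Gamma+z$ by (7). So the third factor is at least $\frac12e^{-\lambda(\Gamma+5z)}$.

Thus (9) is at least $\frac12e^{-E}$, where
$$E=\frac\lambda t\Big(t(\Gamma+6z)-\frac{t^2D'}2\Big)\le\frac\lambda t\cdot\frac{(\Gamma+6z)^2}{2D'}\le\frac{(1+0.02\gamma)(1+0.06\gamma)^2}{1+\gamma}\,\ell\le\Big(1-\frac\gamma2\Big)\ell .$$
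Averaging over $t$ with (8), and using $e^{\gamma\ell/2}\ge\ell^{15}$ from (6),
$$\nu_1(\sigma_S)\ge\bar P(\sigma_S,\,F>\Gamma)\ge\frac{\ell^{15}e^{-\ell}}{2\ell}P(\sigma_S)\ge\ell^3e^{-\ell}\nu_0(\sigma_S).\qquad∎$$

### Proof of Theorem 2

We may assume $\gamma\le1/3$. Put $m=(1-2\gamma)M(\epsilon,\ell)$ and $n'=n-\kappa+1$.

*Planted inputs.* Under $\mathbb P_T$, the rows are independent, with law $\nu_1$ on the set $T$ and law $\nu_0$ elsewhere. Under $\mathbb P_k$, the set $T$ is uniform among sets of size $k$.

If $K=\kappa$ and $|T|=\kappa$, then $T$ is the only $\epsilon$-optimal set, by Lemma 5(a). If $K>\kappa$, run the algorithm on $1-X$ and complement its output. In either case, we obtain an output $\hat T$ with $\mathbb P_\kappa[\hat T\ne T]\le\delta$.

*Marks.* Fix $0<\rho\le\ell^3e^{-\ell}$. Let $o_i$ be the entries seen in row $i$ when the algorithm stops. Call the row *open* if $\nu_1(o_i)\ge\rho\,\nu_0(o_i)>0$. For the analysis only, *mark* each open row independently with probability $\rho\,\nu_0(o_i)/\nu_1(o_i)$.

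Given the algorithm's random seed, each possible transcript has probability $\prod_{i\in T}\nu_1(o_i)\prod_{i\notin T}\nu_0(o_i)$. Therefore, for $i\notin T$ and any event $\mathcal E$ determined by the seed, the transcript and the marks on $T$,
$$\mathbb P_{T\cup\{i\}}[\mathcal E,\ i\text{ marked}]=\rho\,\mathbb P_T[\mathcal E,\ i\text{ open}]. \tag{10}$$

Let $H$ be the number of marked rows in the planted set. Let $Y$ be the fraction of rows outside it that are open. We sum (10) over all $T$ of size $k$ and all $i\notin T$, using $(k+1)\binom n{k+1}=(n-k)\binom nk$. We take $\mathcal E$ to be, in turn, the sure event, the event that no row of $T$ is marked, and the event $\hat T=T\cup\{i\}$ (with $k=\kappa-1$). This gives
$$\mathbb E_{k+1}H\le(k+1)\rho, \tag{11}$$
$$\mathbb P_{k+1}[H=1]=(k+1)\rho\;\mathbb E_k[Y\mathbf 1_{H=0}], \tag{12}$$
$$\mathbb P_\kappa[H\ge1,\ \hat T=T]\le\kappa\rho/n'. \tag{13}$$
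For (13), we used that $\hat T=T\cup\{i\}$ holds for at most one $i\notin T$.

Now apply Lemma 5(b) to a row outside the planted set, treating the seed and the other rows as the procedure's own randomness. It shows that
$$\mathbb P[\text{the row is not open and has at most $m$ reads}]\le4/\ell. \tag{14}$$

*Case 1: $\delta\le\ell^{-2}$.* Take $\rho=\ell\delta/\kappa=\ell e^{-L}$. By (13), $\mathbb P_\kappa[H=1]\le\delta+\kappa\rho/n'$. By (11), $\mathbb P_{\kappa-1}[H\ge1]\le\kappa\rho$, which is also trivially true when $\kappa=1$. Then (12) gives
$$\mathbb E_{\kappa-1}Y\le\kappa\rho+\frac{\delta}{\kappa\rho}+\frac1{n'}\le\frac2\ell+\frac1{n'}.$$
By (14), the expected number of reads under $\mathbb P_{\kappa-1}$ is at least
$$mn'\Big(1-\frac6\ell-\frac1{n'}\Big)\ge m(n-\kappa)\Big(1-\frac{12}\ell\Big).$$

*Case 2: $\delta>\ell^{-2}$.* Take $\rho=\ell/\kappa=\ell e^{-L}/\delta\le\ell^3e^{-\ell}$. Here $n'>\kappa=\delta e^L>e^\ell/\ell^2\ge\ell^2$. Let $\mathcal G$ be the event $\hat T=T$. By (12) with $k=\kappa$ and by (13),
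$$\mathbb E_\kappa[Y\mathbf 1_{\mathcal G}]\le\frac1{(\kappa+1)\rho}+\frac{\kappa\rho}{n'}\le\frac2\ell .$$
By (14),
$$\mathbb E_\kappa[(\text{number of reads})\,\mathbf 1_{\mathcal G}]\ge m(n-\kappa)\big(\mathbb P_\kappa[\mathcal G]-6/\ell\big).$$
So the expected number of reads is at least $m(n-\kappa)(1-\delta-6/\ell)$. For a budget $Q$, the left side is at most $Q\,\mathbb P_\kappa[\mathcal G]$. Since $\mathbb P_\kappa[\mathcal G]\ge0.9$, this gives $Q\ge m(n-\kappa)(1-7/\ell)$.

In both cases, the theorem follows from $12/\ell\le\gamma$. ∎

### Proof of Corollary 2

By Lemma 1(b), $M=Nu/(N+u)\to\infty$, so Theorem 1 gives the upper bound.

For the lower bound, take $\ell=\min\{L,\max\{\epsilon N,\sqrt N\}\}$ in Theorem 2. Then $\ell\to\infty$ and $\ell/M(\epsilon,\ell)=\ell/N+2\epsilon^2\to0$, so $\gamma\to0$. If $\ell=L$, we are done. Otherwise $\ell\ge\epsilon N$, and $M(\epsilon,\ell)\ge N/(1+2\epsilon)\ge M/(1+2\epsilon)$. ∎

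### Proof of Corollary 3

*Upper bound.* Reading the $d(\epsilon)$ heaviest coordinates gives partial scores in $[p_i-\epsilon,p_i]$, and the $K$ largest of these form an $\epsilon$-optimal set. Combine this with Theorem 1.

*Lower bound.* Choose absolute constants $\ell_*\ge3$ and $C_1\ge1$ such that $\gamma\le1/6$ whenever $\ell\ge\ell_*$ and $M(\epsilon,\ell)\ge C_1\ell$. Put $L'=\max\{L,\ell_*\}$.

The proof of Theorem 2 uses correctness only on inputs with a unique valid answer. On such inputs, a plurality vote over a constant number of runs reduces the error below $e^{-\ell_*}$. Since $n-\kappa\ge n/2$, it follows that
$$Q\ge c\,nM(\epsilon,\ell)\quad\text{whenever }\ell\in[\ell_*,L']\text{ and }M(\epsilon,\ell)\ge C_1\ell. \tag{15}$$

Let $d=d(\sqrt{2C_1}\,\epsilon)$. We may assume $d\ge1$, so $W>\epsilon$. We first show that $Q\ge n/5$. After the reduction in the proof of Theorem 2, fix $\kappa-1$ all-one rows, and hide one more uniformly among the other $n'=n-\kappa+1\ge2$ rows, which are otherwise zero. The success probability is at most $(Q+1)/n'$. Hence $Q\ge0.9n'-1\ge n/5$.

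If $M(\epsilon,L')\ge C_1L'$, then (15) gives $Q\ge cn(M+1)/2$. Otherwise, let $\ell$ be the least value in $[\ell_*,L']$ with $M(\epsilon,\ell)\le C_1\ell$. Lemma 1(c) gives $d\le\lceil M(\epsilon,\ell)\rceil$. If $\ell=\ell_*$, then $d=O(1)$ and $Q\ge n/5$ suffices. If $\ell>\ell_*$, then $M(\epsilon,\ell)=C_1\ell$ by continuity, and (15) gives $Q\ge cnd/2$. ∎

### Proof of Corollary 4

Drop the coordinates on which $q$ vanishes.

*Upper bound.* We replace Bracket$(\epsilon',\ell)$ as follows. Sample coordinates independently with probabilities $\pi_j=\min\{1,\ell(q^{(j)})^2/\epsilon'^2\}$. Coordinates with $\pi_j=1$ contribute their exact products. For the others, let $y_j=q^{(j)}v^{(j)}/\pi_j$. Each sampled one contributes $y_j$ clipped to $[-b,b]$, where $b=\epsilon'/\ell$.

Over these other coordinates, $\sum_j\pi_jy_j^2\le\epsilon'^2/\ell=\ell b^2$. Since $(|y|-b)_+\le y^2/(4b)$, the bias is at most $\epsilon'/4$ in absolute value. Since $e^y\le1+y+\frac34y^2$ for $|y|\le1$, the centered error $E$ satisfies $\mathbb E\,e^{\pm E/b}\le e^{3\ell/4}$. So $\mathbb P[\pm E>7\epsilon'/4]\le e^{-\ell}$ for each sign.

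Adding and subtracting $2\epsilon'$ therefore gives brackets that satisfy Lemma 3(a) and (c). In the abort rule, replace $\lceil M(\epsilon',\ell)\rceil$ by $\ell+\sum_j\pi_j$. The Chernoff bound in Lemma 4 still applies, as it needs only an upper bound on the mean. Run Algorithm 1 with $\eta=1$. The proof of Theorem 1 then gives correctness and the budget $O(n(M_2+L))$.

*Lower bound.* We restrict to an inscribed box, in the spirit of Donoho, Liu and MacGibbon (1990). Let $a_j=\min\{1,L(q^{(j)})^2/\epsilon^2\}$ and $\tau_0=2\epsilon/\sqrt{LM_2}$. Consider the box
$$|v^{(j)}|\le\frac{\tau_0a_j}{2|q^{(j)}|}.$$
The right side is at most $\sqrt{a_j/M_2}$, so the box lies in the unit ball. Its weights are $w_j=\tau_0a_j$.

At $\tau=\frac32\tau_0$, the left side of (1) is at least $\tau_0^2M_2/2=2\epsilon^2/L$. So the solution of (1) with $\ell=L$ is at most $\frac32\tau_0$, and $M\ge\frac23M_2$. If $C$ is large enough, then $M(\epsilon,L')\ge M\ge C_1L'$, and (15) gives $Q=\Omega(nM_2)$. ∎
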